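\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\wh}{\hat w}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\erm}{\mathrm{ERM}}
\newcommand{\loo}{\mathrm{LOO}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Leverage-dependent Generalization Bounds and Minimax Rates\\ for Tuning Ridge Regression Across Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridge penalty can be tuned on $T$ related regression tasks, each with $n$ i.i.d.\ training examples in $d$ dimensions. Known bounds on the excess validation loss grow either with $d$ or with norms of the data and inverse eigenvalues of the design. We prove a bound governed by the leverage of the held-out examples. Up to an absolute constant it is never worse than the bound of Balcan, Goyal and Sharma, and it is informative for every data distribution, however ill-conditioned. We then determine the minimax rate of the problem. With $r=\min(d,n)$ and $\rho=r/n$, it is $\min\{\rho,\sqrt{\rho/T}+\rho\sqrt{\log(2r)/T}\}$ for bounded squared loss and $1/\sqrt T+\rho\min\{1,\sqrt{\log(2r)/T}\}$ for bounded absolute loss, up to absolute constants, for all $d\ge2$, $n$ and $T$. In particular, for $d\le n$, order $d\sqrt{\log d}$ examples per task are necessary and sufficient for a dimension-free rate $O(1/\sqrt T)$ on all distributions. The upper bound for the squared loss has an analogue for the LASSO.
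\end{abstract}

\section{Introduction}

The accuracy of a regularized least squares estimator depends on the strength of its penalty. For inputs $X\in\R^{d\times n}$ and outputs $y\in\R^n$, ridge regression returns $\wh_\lambda=\argmin_w\|X^\top w-y\|^2+\lambda\|w\|^2$. When $T$ related tasks are available, one can choose the value $\lambda_\erm$ with the least average validation loss and use it on future tasks \cite{BKST}. The question is how its expected loss $l_v(\lambda_\erm)$ compares with the optimal value $l_v(\lambda^*)$.

Balcan, Goyal and Sharma \cite{BGS} study this question when the examples inside each task are i.i.d. For an $L$-Lipschitz loss bounded by $C$, their main result (Theorem 3.2 there) bounds the excess loss with probability $1-\delta$ by
\begin{equation}\label{eq:bgs}
\frac{2ML\Lambda_D^T\,\E\|x_v\|}{\sqrt T}+5C\sqrt{\frac{\log(16/\delta)}{2T}}+\text{two further nonnegative terms}.
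\end{equation}
Here $x_v$ is a validation input, $M=\max\|Xy\|$, $\Lambda_D^T=\E\max_{t\le T}1/V(X^tX^{t\top})$, and $V$ is the least nonzero eigenvalue. For the squared loss they also prove a distribution-independent bound $O(C\sqrt{\log d/T})$. They ask for lower bounds, and whether localized complexities give better rates.

The bound \eqref{eq:bgs} can be made arbitrarily large by changing the unit of one feature, and the distribution-independent bound does not improve with $n$. We give a bound that has neither drawback, and we answer both questions.

\paragraph{Summary of contributions.} Throughout, $r=\min(d,n)$ and $\rho=r/n$.
\begin{itemize}
\item Theorem \ref{thm:main} bounds the excess loss of $\lambda_\erm$ under the assumptions of \cite{BGS}. Its leading term depends on the design through the leverage of the validation examples. Corollary \ref{cor:all} controls that term for all distributions.
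\item Theorems \ref{thm:loo} and \ref{thm:sq} give stronger bounds when each task is scored by leave-one-out cross-validation. For the squared loss, the coefficient of $1/\sqrt T$ tends to zero with $d/n$.
\item Theorem \ref{thm:minimax} shows that the resulting rates are optimal among all tuning procedures. Proposition \ref{prop:erm} shows that, for large $T$, our bound for $\lambda_\erm$ is tight in every parameter, including the validation size.
\end{itemize}

\paragraph{Technical novelty.}
\begin{enumerate}
\item We use exchangeability to control the \emph{increments} of the validation loss in $\lambda$, and then chain over $\lambda$ and over levels of leverage together. Only examples of high leverage can make the loss oscillate much, and only an $O(\rho)$ fraction of examples have high leverage.
\item For the squared loss we split the score into a monotone part, which we localize, and a remainder of size $O(\rho)$, which carries the logarithm of the dimension.
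\item A lower bound in this model cannot choose its training sets, and the loss must stay bounded on every sample that may be drawn. We build tasks on which ridge regression obeys a maximum principle and $\lambda$ selects among order $r$ arbitrary predictions.
\end{enumerate}

\subsection{Informal results and key insights}

In this subsection the loss is bounded by $1$, and each task has $n_v$ validation examples.

\begin{theorem}[Informal Corollary \ref{cor:all}]
For the squared or absolute loss and every distribution over tasks, with probability $1-\delta$,
\[
l_v(\lambda_\erm)-l_v(\lambda^*)=O\left(\sqrt{\frac{1+(\rho^2+\rho/n_v)\log(2r)+\log(1/\delta)}{T}}+\frac{\log(2r)}T\right).
\]
\end{theorem}

\begin{theorem}[Informal Theorem \ref{thm:minimax}]
The least worst-case expected excess loss of a tuning procedure is of order
\[
\frac1{\sqrt T}+\rho\min\Big\{1,\sqrt{\tfrac{\log(2r)}T}\Big\}\ \text{ (absolute loss)},\qquad
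\min\Big\{\rho,\sqrt{\tfrac\rho T}+\rho\sqrt{\tfrac{\log(2r)}T}\Big\}\ \text{ (squared loss)}.
\]
\end{theorem}

\begin{itemize}
\item Once $n\ge d\sqrt{\log d}$, dimension-free tuning needs no assumption on norms, eigenvalues or the tails of the inputs.
\item In the regime $n=6d$ highlighted in \cite{BGS}, some assumption is needed. A factor $\sqrt{\log d}$ is unavoidable even for noiseless well-specified tasks. Bounded mean leverage is enough to remove it (Proposition \ref{prop:nice}).
\end{itemize}

\subsection{Related work}

\textbf{Tuning regularized regression across tasks.} The problem was introduced in \cite{BKST}, and the pseudo-dimension of the elastic net was determined in \cite{BNS}. Later work treats general piecewise polynomial objectives \cite{LNN,NN}. Sharma \cite[Theorem N.3]{Sharma} shows that $\lfloor\log_2d\rfloor$ ridge tasks with $n=d$ can be fat-shattered, so the factor $\log d$ is needed when training and validation sets are arbitrary. This is the closest earlier lower bound. Ours holds for i.i.d.\ examples and gives the dependence on $n$. Learning a regularization parameter for inverse problems is studied in \cite{CR}. Leave-one-out scores appear in meta-learning in \cite{Maurer,Bai}.

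\textbf{Leverage and ordered smoothers.} Forster and Warmuth \cite{FW} combine exchangeability with leverage scores to obtain distribution-free $O(d/n)$ bounds for a single predictor; see also \cite{MVZ}. We borrow that argument, the classical leave-one-out formula \cite{GHW}, and a stability computation in the style of \cite{BE}. The low complexity of the \emph{in-sample} ridge path underlies the fixed-design theory of ordered smoothers \cite{Kneip,BY}. Our results measure how much of it survives out of sample.

\section{Problem setting and notation}

A task is a distribution on $\R^d\times\R$, itself drawn from an unknown distribution. Given the task, we draw $n$ training examples $(X,y)$ and $n_v\ge1$ validation examples i.i.d.\ from it. A generic validation example is $(x_v,y_v)$. We observe the data of $T$ independent tasks. The model of \cite{BGS} is the special case in which all tasks have the same input distribution. Our upper bounds hold in general, and our lower bounds use only that special case.

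For a loss $l$, put
\[
l_v(\lambda)=\E\,l(x_v^\top\wh_\lambda,y_v),\qquad \lambda^*\in\argmin_\lambda l_v(\lambda),\qquad \Ex(\lambda)=l_v(\lambda)-l_v(\lambda^*).
\]
For a function $f$ of one task's data, $Pf$ is its mean, $P_Tf$ is its average over the observed tasks, and $\|f\|_2=(Pf^2)^{1/2}$. We study two rules. Each gives a task a score $g_\lambda$ with $Pg_\lambda=l_v(\lambda)$ and returns any minimizer of $P_Tg_\lambda$.
\begin{itemize}
\item For $\lambda_\erm$, the rule of \cite{BGS}, $g_\lambda$ is the average loss on the $n_v$ validation examples.
\item For $\lambda_\loo$, pool the training examples with one validation example. Hold out each of these $N=n+1$ examples in turn, train on the other $n$, and let $g_\lambda$ be the average of the $N$ losses.
\end{itemize}
The letter $c$ denotes positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For an interval $I$, we write $\osc_Ig=\sup_{\lambda,\mu\in I}|g_\lambda-g_\mu|$.

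\section{Sample complexity bounds for tuning the ridge penalty}

\begin{definition}[Ridge estimator]
For $0<\lambda<\infty$, let $\wh_\lambda=(XX^\top+\lambda I)^{-1}Xy$. Define $\wh_0$ and $\wh_\infty=0$ as limits, so that $\lambda$ ranges over the compact set $[0,\infty]$.
\end{definition}

We use the two assumptions of \cite{BGS}. They are required almost surely, for all $\lambda$ and $\mu$.

\begin{assumption}[Boundedness]\label{as:b}
$0\le l(x_v^\top\wh_\lambda,y_v)\le C$.
\end{assumption}
\begin{assumption}[Lipschitzness]\label{as:l}
$|l(x_v^\top\wh_\lambda,y_v)-l(x_v^\top\wh_\mu,y_v)|\le L|x_v^\top(\wh_\lambda-\wh_\mu)|$.
\end{assumption}

Let $\sigma^2=\E y_v^2$, and let $\V$ be the expected total variation of $\lambda\mapsto l(x_v^\top\wh_\lambda,y_v)$. These quantities enter only through
\[
a=\log(e+L\sigma/C),\qquad H=\log(e+\V/C).
\]
For the absolute loss ($L=1$) and the squared loss ($L=2\sqrt C$), Assumption \ref{as:b} at $\lambda=\infty$ gives $a\le2$.

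\begin{definition}[Leverage]
The leverage of a held-out input $x$ relative to training inputs $X$ is
\[
\kappa=\sup_w\frac{(x^\top w)^2}{\|X^\top w\|^2}=\lim_{\lambda\downarrow0}x^\top(XX^\top+\lambda I)^{-1}x\in[0,\infty],
\]
where $0/0=0$. For either rule, let $F_\theta$ be the fraction of a task's held-out examples with leverage greater than $\theta$, and put
\[
v(\theta)=\|F_\theta\|_2,\qquad \Gamma=\int_0^{\sqrt H}v\big(e^{s^2}\big)\,ds .
\]
A subscript $\erm$ or $\loo$ indicates the rule.
\end{definition}

Leverage is unchanged by invertible linear maps of the features.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:b} and \ref{as:l}, with probability at least $1-\delta$,
\[
\Ex(\lambda_\erm)\le cC\left(\min\left\{\frac{\sqrt a+\Gamma_\erm}{\sqrt T}+\frac HT,\ \sqrt{\frac HT}\right\}+\sqrt{\frac{\log(1/\delta)}T}\right).
\]
\end{theorem}

\begin{proof}
Divide the loss by $C$, so that $C=1$, and assume $H<\infty$. We have $\Ex(\lambda_\erm)\le2Z$, where $Z=\sup_\lambda|(P_T-P)g_\lambda|$. By Theorem \ref{thm:tools}(c) it suffices to bound $\E Z$. The score has expected total variation at most $\V$, so Lemma \ref{lem:clock} gives $\E Z\le c\sqrt{H/T}$. This finishes the proof if $a\ge H$. Assume now that $a<H$.

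For $k\ge0$ put
\begin{equation}\label{eq:scales}
s_k=2^k\sqrt a,\qquad \epsilon_k=e^{-s_k^2}+v\big(e^{s_k^2}\big)\one\{s_k^2<H\}.
\end{equation}
Since $v$ is nonincreasing, $s_kv(e^{s_k^2})\le2\int_{s_k/2}^{s_k}v(e^{s^2})\,ds$. Hence
\begin{equation}\label{eq:sum}
\sum_{k\ge0}s_k\epsilon_k\le c+2\Gamma .
\end{equation}
Lemma \ref{lem:part} gives partitions $\Pi_k$ of $[0,\infty]$ into at most $e^{11s_k^2}$ intervals such that $\|g_\lambda-g_\mu\|_2\le\epsilon_k$ whenever $\lambda$ and $\mu$ lie in the same interval. If $s_k^2\ge H$, it also gives $\|\osc_Ig\|_2\le\epsilon_k$ for $I\in\Pi_k$. Fix a point in each interval, and let $\pi_k\lambda$ be the point of the interval containing $\lambda$.

Let $k^*$ be the first index with $s_{k^*}^2\ge H+\log T$. Then $s_{k^*}^2\le4(H+\log T)$ and $\epsilon_{k^*}\le1/T$. Write
\[
g_\lambda=g_{\pi_0\lambda}+\sum_{k=1}^{k^*}(g_{\pi_k\lambda}-g_{\pi_{k-1}\lambda})+(g_\lambda-g_{\pi_{k^*}\lambda}).
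\]
As $\lambda$ varies, the $k$th summand ranges over at most $e^{22s_k^2}$ functions. Each is bounded by $1$ and has norm at most $\epsilon_k+\epsilon_{k-1}$. For the last term,
\[
|(P_T-P)(g_\lambda-g_{\pi_{k^*}\lambda})|\le\max_{I\in\Pi_{k^*}}(P_T+P)\osc_Ig\le\max_{I\in\Pi_{k^*}}|(P_T-P)\osc_Ig|+\frac2T .
\]
Applying Theorem \ref{thm:tools}(b) to each of these finite families gives
\[
\E Z\le\frac c{\sqrt T}\Big(s_0+\sum_{k\le k^*}s_k\epsilon_k\Big)+\frac cT\sum_{k\le k^*}s_k^2\le c\,\frac{\sqrt a+\Gamma_\erm}{\sqrt T}+c\,\frac{H+\log T}T .
\]
Finally, $\log T/T\le\sqrt{a/T}$.
\end{proof}

\subsection{Arbitrary distributions and independent features}

A loss is quasi-convex if each map $p\mapsto l(p,y)$ is quasi-convex. This covers all convex losses and their truncations.

\begin{corollary}\label{cor:all}
Let $l$ be quasi-convex. For every distribution satisfying Assumptions \ref{as:b} and \ref{as:l}, with probability at least $1-\delta$,
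\[
\Ex(\lambda_\erm)\le cC\left(\sqrt{\frac{a+(\rho^2+\rho/n_v)\log(2r)+\log(1/\delta)}T}+\frac{\log(2r)}T\right).
\]
\end{corollary}
\begin{proof}
We have $\Gamma\le v(1)\sqrt H$. Lemma \ref{lem:tv} gives $H\le\log(e+4r)$, and Lemma \ref{lem:count} gives $v_\erm(1)^2\le16\rho^2+2\rho/n_v$.
\end{proof}

\begin{proposition}\label{prop:nice}
For both rules, $\Gamma\le\sqrt{(\pi/2)\E\kappa}$. In particular, let $x=Az$, where $z$ has $d$ independent centered entries with unit variance and density at most $C_0$, and $A$ is any invertible matrix, possibly depending on the task. If $n\ge\max(6d,12)$, then $\Gamma\le c(C_0)\sqrt{d/n}$, whatever the outputs are.
\end{proposition}
\begin{proof}
We have $v(\theta)^2\le\E F_\theta=\Pr(\kappa>\theta)\le\E\kappa/\theta$, and integration gives the first claim. For the second we may take $A=I$. Then $\E\kappa\le d\,\E[1/\lambda_{\min}(XX^\top)]$, and Theorem \ref{thm:mourtada} applies.
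\end{proof}

\textbf{Discussion and comparison with previous work.}
\begin{enumerate}
\item In the model of \cite{BGS}, Lemma \ref{lem:tv} gives $\V\le ML\Lambda_D^T\E\|x_v\|$. The leading coefficient of \eqref{eq:bgs} thus enters Theorem \ref{thm:main} at worst through the square root of its logarithm. Since $C\sqrt H\le C+\V$, the theorem implies \eqref{eq:bgs} up to an absolute constant.
\item The bound $O(C\sqrt{\log d/T})$ does not need i.i.d.\ examples within tasks. With them, Corollary \ref{cor:all} multiplies the logarithm in the leading term by $\rho^2+\rho/n_v$.
\item Proposition 3.5 of \cite{BGS} gives $O((T^{2/d}+\sqrt{\log(T/\delta)})/\sqrt T)$ for isotropic well-specified tasks, treating $M$ as a constant. Proposition \ref{prop:nice} allows any nonsingular covariance and any outputs. Together with Theorem \ref{thm:loo} below, it gives $O(C\sqrt{(a+\log(1/\delta))/T})$ with no dependence on $M$. The same holds for $\lambda_\erm$ with the extra term $CH/T$.
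\end{enumerate}

\subsection{Guarantees for leave-one-out cross-validation}

Leave-one-out scoring removes both the term $H/T$ and the dependence on $n_v$.

\begin{theorem}\label{thm:loo}
Under Assumptions \ref{as:b} and \ref{as:l}, with probability at least $1-\delta$,
\[
\Ex(\lambda_\loo)\le cC\left(\sqrt{\frac{a+\log(1/\delta)}T}+\min\Big\{\rho,\frac{\Gamma_\loo}{\sqrt T}\Big\}\right).
\]
Moreover $\Gamma_\loo\le2\rho\sqrt H$, which is at most $c\rho\sqrt{\log(2r)}$ for quasi-convex losses.
\end{theorem}

Averaging over the held-out index makes the increment bound hold for each task, and not only in expectation. The proof is in Appendix \ref{app:ridge}.

\section{Sample complexity under the squared loss: ridge and LASSO}

\begin{definition}[LASSO estimator]
For $0<\lambda<\infty$, let $\wh_\lambda=\argmin_w\|X^\top w-y\|^2+\lambda\|w\|_1$, with limits at $0$ and $\infty$. We assume that almost surely the minimizer is unique for all $0<\lambda<\infty$, on samples of sizes $n$ and $n+1$.
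\end{definition}

\begin{theorem}\label{thm:sq}
Let $l(p,y)=(p-y)^2$ satisfy Assumption \ref{as:b}. Put $B=\log(2r)$ for ridge and $B=d$ for the LASSO. Then $\Ex(0)\le2C\rho$, and with probability at least $1-\delta$,
\[
\Ex(\lambda_\loo)\le cC\left(\rho\sqrt{\frac BT}+\sqrt{\frac{\rho\log(e/\delta)}T}+\frac{\log(e/\delta)}T\right).
\]
\end{theorem}
\begin{proof}[Proof sketch]
The leave-one-out score exceeds the training error by between $0$ and $2C\rho$. The training error is monotone in $\lambda$. So $\lambda^*$ and $\lambda_\loo$ lie in a range on which it has risen by $O(C\rho)$ on average, and its fluctuations there are of order $C\sqrt{\rho/T}$. Appendix \ref{app:sq} gives the full proof.
\end{proof}

The bound on $\Ex(0)$ is essentially the argument of \cite{FW,MVZ}. The new statement is the one about $\lambda_\loo$. For the LASSO it should be compared with the distribution-independent rate $C\sqrt{d/T}$ of \cite{BNS}.

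\section{Lower bounds and minimax rates}

For $q\in\{1,2\}$, let $\mathfrak M_q=\inf_{\hat\lambda}\sup\E\,\Ex(\hat\lambda)$ for ridge regression with $l(p,y)=|p-y|^q$. The infimum is over all procedures that map the observed data to $[0,\infty]$. The supremum is over all distributions satisfying Assumption \ref{as:b}.

\begin{theorem}\label{thm:minimax}
For all $d\ge2$ and $n,n_v,T\ge1$,
\[
\mathfrak M_1\asymp C\left(\frac1{\sqrt T}+\rho\min\Big\{1,\sqrt{\frac{\log(2r)}T}\Big\}\right),\qquad
\mathfrak M_2\asymp C\min\left\{\rho,\ \sqrt{\frac\rho T}+\rho\sqrt{\frac{\log(2r)}T}\right\}.
\]
\end{theorem}
\begin{proof}
Integrating the tail bound of Theorem \ref{thm:loo} gives the upper bound on $\mathfrak M_1$. For $\mathfrak M_2$, if the minimum equals $\rho$, output $\lambda=0$. Otherwise $T\ge1/\rho$, so $1/T\le\sqrt{\rho/T}$, and we integrate the tail bound of Theorem \ref{thm:sq}.

Lemma \ref{lem:two} gives $\mathfrak M_1\ge cC/\sqrt T$ and $\mathfrak M_2\ge cC\min\{\rho,\sqrt{\rho/T}\}$. These suffice if $r<16$. If $r\ge16$, Lemma \ref{lem:log} also gives $\mathfrak M_q\ge cC\rho\min\{1,\sqrt{\log(2r)/T}\}$, and we average the two lower bounds.
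\end{proof}

\begin{proposition}\label{prop:erm}
Fix $d\ge2$, $n$ and $n_v$. For the absolute loss and all sufficiently large $T$,
\[
\sup\E\,\Ex(\lambda_\erm)\asymp C\sqrt{\frac{1+(\rho^2+\rho/n_v)\log(2r)}T},
\]
with absolute implied constants.
\end{proposition}

The proof is in Appendix \ref{app:lower}. For the absolute loss, Corollary \ref{cor:all} shows that $\lambda_\erm$ is minimax optimal when $n_v\ge n/r$ and $T\ge\log^2(2r)$. Proposition \ref{prop:erm} shows that it can be suboptimal otherwise. For example, it loses a factor of order $(\log d)^{1/4}$ when $n_v=1$ and $n\asymp d\sqrt{\log d}$.

\section{Discussion and future work}

With i.i.d.\ examples inside each task, the factor $\log d$ in the cost of tuning ridge regression is paid only on examples of high leverage. Counting those examples gives the minimax rates. Three questions remain. We do not know the best form of the lower-order term $H/T$ in Theorem \ref{thm:main}. We have no lower bound matching Theorem \ref{thm:sq} for the LASSO. Finally, our localization uses the ordering of a single parameter, so it does not cover joint tuning of the two elastic net penalties.

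\appendix

\section{Background}

All families below are finite or continuous in $\lambda$, so their suprema are measurable. For a family $\mathcal F$, let $N_{[\,]}(\epsilon)$ be the least number of pairs $f_-\le f_+$ with $\|f_+-f_-\|_2\le\epsilon$ such that every $f\in\mathcal F$ lies between the members of some pair.

\begin{theorem}\label{thm:tools}
Let $Z=\sup_{f\in\mathcal F}|(P_T-P)f|$.
\begin{enumerate}
\item[(a)] \cite[Theorem 2.14.2]{vdVW} If $|f|\le F$ for all $f\in\mathcal F$, then
\[
\E Z\le \frac c{\sqrt T}\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.
\]
\item[(b)] \cite[Lemma 19.33]{vdV} If $\mathcal F$ has $m$ elements, all with $|f|\le1$ and $\|f\|_2\le\epsilon$, then $\E Z\le c\epsilon\sqrt{\log(1+m)/T}+c\log(1+m)/T$.
\item[(c)] \cite[Theorems 6.2 and 12.5]{BLM} If all $f\in\mathcal F$ take values in $[0,1]$, then with probability at least $1-\delta$ we have $Z\le\E Z+\sqrt{\log(1/\delta)/(2T)}$. If also $Pf^2\le b$ for all $f$, then with probability at least $1-\delta$ we have $Z\le c\big(\E Z+\sqrt{b\log(1/\delta)/T}+\log(1/\delta)/T\big)$.
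\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Corollary 4 and Proposition 5]{Mourtada}}]\label{thm:mourtada}
Let $X\in\R^{d\times n}$ have i.i.d.\ columns whose entries are independent and centered, with unit variance and density at most $C_0$. If $n\ge\max(6d,12)$, then $\E[1/\lambda_{\min}(XX^\top)]\le c(C_0)/n$.
\end{theorem}

The next lemma is a routine consequence of Theorem \ref{thm:tools}(a).

\begin{lemma}\label{lem:clock}
Let $\lambda$ range over a closed subinterval of $[0,\infty]$, and let $|f_\lambda|\le F$ with $\|F\|_2\le b$. Suppose $(f_\mu-f_\lambda)^2\le\phi(\mu)-\phi(\lambda)$ for $\lambda\le\mu$, where $\phi$ is a random continuous function whose total increase has mean at most $A$. Then
\[
\E\sup_\lambda|(P_T-P)f_\lambda|\le cb\sqrt{\log(e+A/b^2)/T}.
\]
In particular, if $f_\lambda\in[0,b]$ is continuous with expected total variation at most $W$, the bound is $cb\sqrt{\log(e+W/b)/T}$.
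\end{lemma}
\begin{proof}
The mean increase of $\phi$ is continuous by dominated convergence. We can therefore cut the range into at most $1+A/\epsilon^2$ intervals on each of which it is at most $\epsilon^2$. The infimum and supremum of $f_\lambda$ over such an interval differ by at most $\epsilon$ in norm, so $N_{[\,]}(\epsilon)\le1+A/\epsilon^2$. Apply Theorem \ref{thm:tools}(a). For the last claim, let $\phi$ be $b$ times the running total variation.
\end{proof}

\section{Proofs for tuning ridge regression}\label{app:ridge}

\begin{lemma}\label{lem:tv}
We have $\V\le L\,\E[\|x_v\|\|\wh_0\|]$. If all tasks have the same input distribution, this is at most $ML\Lambda_D^T\E\|x_v\|$. If $l$ is quasi-convex, then $\V\le4rC$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $XX^\top$, which has at most $r$ nonzero eigenvalues $\zeta_j$. Then
\[
x_v^\top\wh_\lambda=\sum_j\frac{\zeta_j}{\zeta_j+\lambda}\,x_{v,j}\wh_{0,j}.
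\]
Each ratio is monotone with values in $[0,1]$, so the total variation is at most $\|x_v\|\|\wh_0\|$. Also $\|\wh_0\|\le M/V(XX^\top)$, and $x_v$ is independent of $X$ when the input distribution is shared.

The derivative of the displayed function has a numerator of degree at most $2r-2$. So the prediction has at most $2r-1$ monotone pieces. On each piece, a quasi-convex loss with values in $[0,C]$ has variation at most $2C$.
\end{proof}

For a finite collection of inputs with matrix $\bar X$, let $\kappa_i$ be the leverage of $x_i$ relative to the others, and let
\[
h_i=\sup_w\frac{(x_i^\top w)^2}{\|\bar X^\top w\|^2}=\frac{\kappa_i}{1+\kappa_i}.
\]
The $h_i$ are the diagonal entries of the orthogonal projection onto the range of $\bar X^\top$. Hence $\sum_ih_i=\operatorname{rank}\bar X$. For $N=n+1$ inputs this gives
\begin{equation}\label{eq:trace}
\frac1N\sum_ih_i\le\rho .
\end{equation}

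\begin{lemma}\label{lem:count}
For the leave-one-out rule, $F_1\le2\rho$ always. For the ERM rule, $v(1)^2\le16\rho^2+2\rho/n_v$.
\end{lemma}
\begin{proof}
Since $\kappa_i>1$ means $h_i>1/2$, the first claim follows from \eqref{eq:trace}. By exchangeability, $\Pr(\kappa>1)\le2\rho$. After expanding $\E F_1^2$, it remains to show that two distinct validation inputs both have leverage above $1$ with probability at most $16\rho^2$. We may assume $d<n$.

Among $n+2$ inputs, call $\{i,j\}$ bad if both $x_i$ and $x_j$ have leverage above $1$ relative to the remaining $n$. For each $i$, the trace identity for the $n+1$ inputs other than $x_i$ shows that $i$ is in at most $2d$ bad pairs. If $\{i,j\}$ is bad, some $w$ satisfies $(x_i^\top w)^2>\sum_{k\ne i,j}(x_k^\top w)^2$. Then $h_i+h_j>1/2$, where the $h$'s are computed from all $n+2$ inputs. So every bad pair contains one of the at most $4d$ indices with $h>1/4$. There are thus at most $8d^2$ bad pairs. By exchangeability, a given pair is bad with probability at most $8d^2/\binom{n+2}2\le16\rho^2$.
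\end{proof}

For $N$ examples $(\bar X,\bar y)$, let $u(\lambda)\in\R^N$ be the vector of residuals (output minus prediction) of the estimator trained on all of them. Let $\tilde u_i(\lambda)$ be the residual at example $i$ of the estimator trained on the other $n$.

\begin{lemma}\label{lem:inc}
Let $\theta\ge1$ and $G=\{i:\kappa_i\le\theta\}$. There is a continuous nondecreasing function $\phi$ on $[0,\infty]$, with total increase at most $10\theta^2\|\bar y\|^2/N$, such that for all $\lambda\le\mu$,
\[
\Big(\frac1N\sum_{i\in G}|\tilde u_i(\lambda)-\tilde u_i(\mu)|\Big)^2\le\phi(\mu)-\phi(\lambda).
\]
\end{lemma}
\begin{proof}
By continuity we may take $0<\lambda\le\mu<\infty$. We have $u(\lambda)=\lambda(\bar X^\top\bar X+\lambda I)^{-1}\bar y$. In an eigenbasis of $\bar X^\top\bar X$, each coordinate of $u(\lambda)$ is that of $\bar y$ times a nondecreasing factor in $[0,1]$. Therefore
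\begin{equation}\label{eq:ordered}
\|u(\mu)\|\le\|\bar y\|,\qquad \|u(\mu)-u(\lambda)\|^2\le\|u(\mu)\|^2-\|u(\lambda)\|^2 .
\end{equation}
Let $\kappa_i(\lambda)=x_i^\top(\sum_{j\ne i}x_jx_j^\top+\lambda I)^{-1}x_i$, which decreases from $\kappa_i$ to $0$. The Sherman--Morrison formula gives $\tilde u_i(\lambda)=(1+\kappa_i(\lambda))u_i(\lambda)$, so
\[
\tilde u_i(\lambda)-\tilde u_i(\mu)=(1+\kappa_i(\lambda))(u_i(\lambda)-u_i(\mu))+(\kappa_i(\lambda)-\kappa_i(\mu))u_i(\mu).
\]
For $i\in G$ we have $1+\kappa_i(\lambda)\le2\theta$ and $0\le\kappa_i(\lambda)-\kappa_i(\mu)\le\theta$. By Cauchy--Schwarz,
\[
\frac1N\sum_{i\in G}|\tilde u_i(\lambda)-\tilde u_i(\mu)|\le\frac{2\theta}{\sqrt N}\|u(\mu)-u(\lambda)\|+\frac{\|\bar y\|}N\Big(\theta\sum_{i\in G}(\kappa_i(\lambda)-\kappa_i(\mu))\Big)^{1/2}.
\]
Squaring and using \eqref{eq:ordered} proves the claim with
\[
\phi(\lambda)=\frac{8\theta^2}N\|u(\lambda)\|^2-\frac{2\theta\|\bar y\|^2}{N^2}\sum_{i\in G}\kappa_i(\lambda).\qedhere
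\]
\end{proof}

\begin{lemma}\label{lem:part}
Let $C=1$ and $a<\infty$, and define $s_k,\epsilon_k$ by \eqref{eq:scales} for either rule. There is a partition $\Pi_k$ of $[0,\infty]$ into at most $e^{11s_k^2}$ intervals such that $\|g_\lambda-g_\mu\|_2\le\epsilon_k$ for all $\lambda,\mu\in I\in\Pi_k$. If the rule is leave-one-out, or if $s_k^2\ge H$, then also $\|\osc_Ig\|_2\le\epsilon_k$.
\end{lemma}
\begin{proof}
Put $\theta=e^{s_k^2}\ge e$. Suppose first that $s_k^2\ge H$, so that $\V\le\theta$. Cut $[0,\infty]$ into at most $1+\theta^3$ intervals on which $g$ has expected variation at most $\theta^{-2}$. Since $\osc_Ig\le1$, we get $\|\osc_Ig\|_2\le1/\theta$.

Suppose now that $s_k^2<H$. Write $g=g'+g''$, where $g'$ collects the held-out examples with leverage at most $\theta$. Then $0\le g''_\lambda\le F_\theta$, so $\|\osc_Ig''\|_2\le v(\theta)$ for every $I$. Take $\phi$ from Lemma \ref{lem:inc}, applied to $N$ examples of the task. Since $L\sigma\le e^a\le\theta$, the total increase of $L^2\phi$ has mean at most $10\theta^4$. Cut $[0,\infty]$ into at most $1+10\theta^8\le\theta^{11}$ intervals on which its mean increase is at most $\theta^{-4}$.

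For the leave-one-out rule, Assumption \ref{as:l} and Lemma \ref{lem:inc} give
\begin{equation}\label{eq:path}
(g'_\mu-g'_\lambda)^2\le L^2(\phi(\mu)-\phi(\lambda))\qquad(\lambda\le\mu).
\end{equation}
Thus $\|\osc_Ig'\|_2\le\theta^{-2}$.

For the ERM rule, the training set together with any one validation example is an exchangeable sample of size $N$. Hence, for $\lambda\le\mu$ in the same interval,
\[
\|g'_\lambda-g'_\mu\|_2^2\le\E|g'_\lambda-g'_\mu|\le L\,\E\frac1N\sum_{i\in G}|\tilde u_i(\lambda)-\tilde u_i(\mu)|\le\big(L^2\E[\phi(\mu)-\phi(\lambda)]\big)^{1/2}\le\theta^{-2}.
\]
In both cases the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loo}]
Take $C=1$ and $a<\infty$. As in Theorem \ref{thm:main}, it suffices to bound $\E Z$.

Split $g=g'+g''$ at $\theta=1$. Then $0\le g''\le2\rho$ by Lemma \ref{lem:count}. By \eqref{eq:path}, Lemma \ref{lem:clock} applies to $g'$ with $b=1$ and $A=10L^2\sigma^2$. So $\E Z\le c\sqrt{a/T}+2\rho$.

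For the other bound, assume $\Gamma_\loo<\infty$. Then $\epsilon_k$ decreases to $0$ by \eqref{eq:sum}. Lemma \ref{lem:part} gives $\log N_{[\,]}(\epsilon)\le11s_k^2$ for $\epsilon\ge\epsilon_k$. By Theorem \ref{thm:tools}(a) and \eqref{eq:sum},
\[
\sqrt T\,\E Z\le c\Big(s_0+\sum_{k\ge0}s_{k+1}\epsilon_k\Big)\le c(\sqrt a+\Gamma_\loo).
\]
The bounds on $\Gamma_\loo$ follow from Lemmas \ref{lem:count} and \ref{lem:tv}.
\end{proof}

\section{Proofs for the squared loss}\label{app:sq}

\begin{lemma}\label{lem:gap}
For ridge and for the LASSO, $\|u(\lambda)\|^2$ is nondecreasing in $\lambda$, and
\[
0\le\tilde u_i(\lambda)^2-u_i(\lambda)^2\le2h_i\tilde u_i(\lambda)^2 .
\]
The function $\tilde u_i^2-u_i^2$ is continuous and has at most $e^{cB}$ monotone pieces.
\end{lemma}
\begin{proof}
Let $R$ be the penalty, and let $w_\lambda$ minimize $\Phi(w)=\|\bar X^\top w-\bar y\|^2+\lambda R(w)$. For $0<\lambda<\mu<\infty$, adding the two optimality inequalities gives $R(w_\mu)\le R(w_\lambda)$. Optimality of $w_\lambda$ then gives $\|u(\lambda)\|\le\|u(\mu)\|$.

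Fix $\lambda\in(0,\infty)$. Let $w'$ minimize $\Phi_{-i}(w)=\Phi(w)-(y_i-x_i^\top w)^2$. Put $Q=\|\bar X^\top(w_\lambda-w')\|^2$ and $\Delta=x_i^\top(w_\lambda-w')=\tilde u_i-u_i$. Each objective is a quadratic plus a convex function, so
\[
\Phi(w')-\Phi(w_\lambda)\ge Q,\qquad \Phi_{-i}(w_\lambda)-\Phi_{-i}(w')\ge Q-\Delta^2 .
\]
Adding gives $\tilde u_i^2-u_i^2\ge2Q-\Delta^2\ge0$. The left side equals $2\tilde u_i\Delta-\Delta^2$, so $Q\le\tilde u_i\Delta$. Hence $\Delta^2\le h_iQ\le h_i\tilde u_i\Delta$, which gives $|\Delta|\le h_i|\tilde u_i|$. Thus $\tilde u_i^2-u_i^2\le2\tilde u_i\Delta\le2h_i\tilde u_i^2$. The endpoints follow by continuity.

For ridge, $\tilde u_i^2-u_i^2$ is a rational function of degree at most $4r+2$, so it has at most $8r+4$ monotone pieces. A unique LASSO solution is continuous in $\lambda$. If two solutions have the same sign vector, their convex combinations satisfy the optimality conditions at the intermediate penalties. So the path has at most $3^d$ affine pieces (see also \cite{MY}). Then $\tilde u_i^2-u_i^2$ has at most $2\cdot3^d$ quadratic pieces and at most $4\cdot3^d$ monotone pieces.
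\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
Rescale the outputs so that $C=1$. Write $g_\lambda=\|u(0)\|^2/N+\psi_\lambda+\gamma_\lambda$, where
\[
\psi_\lambda=\frac{\|u(\lambda)\|^2-\|u(0)\|^2}N,\qquad\gamma_\lambda=\frac1N\sum_i\big(\tilde u_i(\lambda)^2-u_i(\lambda)^2\big).
\]
Almost surely $\tilde u_i^2\le1$ for all $i$ and $\lambda$. By Lemma \ref{lem:gap} and \eqref{eq:trace}, $\psi$ is nondecreasing with values in $[0,1]$ and $\psi_0=0$, while $\gamma$ has values in $[0,2\rho]$ and total variation at most $2\rho e^{cB}$. Comparing with $\lambda=0$ gives
\[
\Ex(0)\le2\rho,\qquad P\psi_{\lambda^*}\le2\rho,\qquad P_T\psi_{\lambda_\loo}\le2\rho .
\]

Put $t=\log(3/\delta)$ and $b=4\rho+8t/T$. Let $\bar\lambda$ be the largest $\lambda$ with $P\psi_\lambda\le b$, so that $\lambda^*\le\bar\lambda$. If $\bar\lambda<\infty$, then $P\psi_{\bar\lambda}=b$, and the multiplicative Chernoff bound gives $\Pr(P_T\psi_{\bar\lambda}\le b/2)\le e^{-Tb/8}\le\delta/3$. Since $b/2>2\rho$, we have $\lambda_\loo\le\bar\lambda$ with probability at least $1-\delta/3$. On that event,
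\[
\Ex(\lambda_\loo)\le2\sup_{\lambda\le\bar\lambda}|(P_T-P)\psi_\lambda|+2\sup_\lambda|(P_T-P)\gamma_\lambda| .
\]
For the first supremum, use Lemma \ref{lem:clock} with $\phi=\psi$, $A=b$ and the envelope $\psi_{\bar\lambda}$, whose norm is at most $\sqrt b$. The mean of the supremum is at most $c\sqrt{b/T}$. By Theorem \ref{thm:tools}(c), it is at most $c(\sqrt{bt/T}+t/T)$ with probability $1-\delta/3$. The same two results, applied to $\gamma/(2\rho)$, bound the second supremum by $c\rho\sqrt{(B+t)/T}$ with probability $1-\delta/3$. Adding these bounds and using $\rho\le\sqrt\rho$ proves the theorem.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Scaling the outputs scales the loss and the excess loss by the same factor. It therefore suffices to give constructions whose loss is at most $4$. The testing steps are the standard arguments of Le Cam and Assouad \cite{Tsy}.

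\subsection{Two types of task}

\begin{lemma}\label{lem:two}
For $d\ge2$, we have $\mathfrak M_1\ge cC/\sqrt T$ and $\mathfrak M_2\ge cC\min\{\rho,\sqrt{\rho/T}\}$.
\end{lemma}
\begin{proof}
In both constructions a task is determined by a Bernoulli variable $\xi$ with mean $p=p_0(1\pm\epsilon)$, where $p_0\le1/4$ and $\epsilon=\frac14\min\{1,(p_0T)^{-1/2}\}$. The Kullback--Leibler divergence between the two laws of the data is at most
\[
T\frac{(2p_0\epsilon)^2}{(3p_0/4)(3/4)}\le\frac49 .
\]
By Pinsker's inequality, every test of the sign errs with probability at least $1/4$ under one of the two laws.

\emph{Absolute loss.} Let $x=\be_1$ always. Let $y\in\{0,1\}$ have mean $\eta$, where $\eta=1$ if $\xi=1$ and $\eta=1/4$ otherwise. The prediction is $\tau=n/(n+\lambda)$ times the mean training output. It lies in $[0,1]$, so its expected loss given the task is $\eta+\tau\eta(1-2\eta)$. With $p_0=1/9$,
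\[
l_v=\text{const}+\tau(1-9p)/8=\text{const}\mp\epsilon\tau/8 .
\]
Choosing $\tau$ on the wrong side of $1/2$ costs at least $\epsilon/16\ge c/\sqrt T$.

\emph{Squared loss.} Let $k=\min(d-1,n)\ge r/2$, and let $\beta>0$ be small. With probability $1/2$, let $(x,y)=(\beta\be_d,\xi)$. For each $i\le k$, with probability $1/(2n)$, let $x=\be_i$ and let $y=\pm1/2$ be fresh symmetric noise. Otherwise let $(x,y)=(0,0)$. The loss is at most $1$. Let $N_0$ and $N_1$ count the training inputs equal to $\beta\be_d$ and $\be_1$. The coordinates decouple, so
\[
l_v(\lambda)=\frac k{8n}+p\,f_0(\lambda/\beta^2)+f_1(\lambda),\quad f_0(t)=\frac12\E\frac{t^2}{(N_0+t)^2},\quad f_1(\lambda)=\frac k{8n}\E\frac{N_1}{(N_1+\lambda)^2}.
\]
The function $f_0$ increases by a total of $A=\frac12(1-2^{-n})\in[\frac14,\frac12]$. The function $f_1$ decreases to $0$. Since $\Pr(N_1=1)\ge1/4$ and $\Pr(N_1\ge1)\le1/2$, we have $f_1(0)\in[\frac k{32n},\frac k{16n}]$. Put $p_0=f_1(0)/A$, which lies in $[\rho/32,1/4]$.

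Subtract the constant $k/(8n)+pf_0(0)$ from $l_v$. The result equals $Ap_0$ at $\lambda=0$ and $Ap$ at $\lambda=\infty$. As $\beta\to0$, it is at least $Ap_0-o(1)$ on $[0,\beta)$ and at least $Ap-o(1)$ on $[\beta,\infty]$. Choosing $\lambda$ on the wrong side of $\beta$ thus costs at least $Ap_0\epsilon-o(1)$. For small $\beta$ this is at least $c\min\{\rho,\sqrt{\rho/T}\}$.
\end{proof}

\subsection{Tasks on which the penalty selects a prediction}

Let $r\ge16$, $D=\lfloor\log_2(r/8)\rfloor$, $m=2^D$ and $k=\lfloor r/2\rfloor$. Then $m+k\le d$, $n\ge8m$ and $D\asymp\log(2r)$. Put $\mathbf c_j=\be_1+\dots+\be_j$. For a large parameter $K$, all tasks share the following input distribution.
\begin{itemize}
\item With probability $1/2$, draw $U$ uniformly from $(0,m]$ and let $x=e^{-KU/2}\mathbf c_{\lceil U\rceil}$.
\item For each $i\le k$, with probability $1/(2n)$, let $x=\mathbf c_m+K\be_{m+i}$. We call this input \emph{probe} $i$.
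\item Otherwise let $x=0$.
\end{itemize}
A task is a vector $b\in[-1,1]^m$, and we set $b_0=0$. Its outputs are $y=x^\top w^*$, where $w^*_j=b_j-b_{j-1}$ for $j\le m$ and $w^*_{m+i}=(1-b_m)/K$ for $i\le k$. Thus $\mathbf c_j^\top w^*=b_j$, and every probe has output $1$. These tasks are well-specified and noiseless.

Write $\lambda=e^{-Ks}$ with $s\in[-\infty,\infty]$. Let $J(s)$ be the largest $\lceil U\rceil$ among training examples with $U<s$, or $0$ if there is none. Call a validation input \emph{new} if it is a probe that is absent from the training set. This event has probability
\[
\alpha=\frac k{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac k{4n}\ge c\rho .
\]
Let $\nu_j(s)$ be the conditional probability that $J(s)=j$ given this event. It depends on neither $K$ nor $b$. Given that a particular probe is absent, each training example independently has $\lceil U\rceil=j$ with probability at least $1/(2m)$. Therefore
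\begin{equation}\label{eq:nu}
\nu_j(j)\ge1-e^{-n/(2m)}\ge0.98\qquad(1\le j\le m).
\end{equation}

\begin{lemma}\label{lem:select}
For every sample and every $\lambda$, all predictions lie in $[-1,1]$. For any distribution of $b$, as $K\to\infty$,
\[
l_v(e^{-Ks})\ge\alpha\sum_{j=0}^m\nu_j(s)\,\E|b_j-1|^q-o(1)
\]
uniformly in $s$. Equality holds, up to $o(1)$, for $s\ge0$.
\end{lemma}
\begin{proof}
By continuity it suffices to treat finite $s$. Use the coordinates $p_j=\mathbf c_j^\top w$, with $p_0=0$, and $p'_i=p_m+Kw_{m+i}$. Let $N_i$ count the occurrences of probe $i$ in training. Let $W_j=\sum e^{K(s-U)}$, summed over the training examples with $\lceil U\rceil=j$. The ridge objective divided by $\lambda$ is
\[
\sum_{j=1}^m\Big[W_j(p_j-b_j)^2+(p_j-p_{j-1})^2\Big]+\sum_{i=1}^k\Big[\frac{N_i}\lambda(p'_i-1)^2+\frac{(p'_i-p_m)^2}{K^2}\Big].
\]
Clipping all coordinates to $[-1,1]$ increases no term. The minimizer is unique, so its coordinates lie in $[-1,1]$. This proves the first claim.

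Put $\Delta_j=p_j-p_{j-1}$ for $j\le m$ and $\Delta_{m+1}=K^{-2}\sum_i(p'_i-p_m)$. Stationarity in $p_j$ reads
\begin{equation}\label{eq:stat}
W_j(p_j-b_j)+\Delta_j-\Delta_{j+1}=0\qquad(1\le j\le m).
\end{equation}
Stationarity in $p'_i$ gives $p'_i=p_m$ if $N_i=0$, and $|p'_i-1|\le2\lambda/K^2$ otherwise.

With probability at least $1-nK^{-1/2}$, no training value $U$ is within $K^{-1/2}$ of $s$. On this event, $W_j\le ne^{-\sqrt K}$ for $j>J(s)$. Since $|\Delta_{m+1}|\le2k/K^2$, backward induction in \eqref{eq:stat} gives $\Delta_j=o(1)$ for $j>J(s)$. Hence $p_m=p_{J(s)}+o(1)$. If $J(s)\ge1$, then $W_{J(s)}\ge e^{\sqrt K}$, and \eqref{eq:stat} gives $p_{J(s)}=b_{J(s)}+o(1)$. If $J(s)=0$, then $p_0=b_0$. So the prediction at a new probe is $b_{J(s)}+o(1)$, with an error bounded in terms of $K,n,m,k$ only. This proves the inequality.

For $s\ge0$ we have $\lambda\le1$, so the loss at any other probe is $o(1)$. The loss at $e^{-KU/2}\mathbf c_{\lceil U\rceil}$ is at most $4e^{-KU/2}$, which has mean $o(1)$. The loss at $x=0$ is zero. This proves the equality.
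\end{proof}

\begin{lemma}\label{lem:log}
For $r\ge16$ and $q\in\{1,2\}$, we have $\mathfrak M_q\ge cC\rho\min\{1,\sqrt{\log(2r)/T}\}$, even for noiseless well-specified tasks.
\end{lemma}
\begin{proof}
List $\{\pm1\}^D$ as $\omega^1,\dots,\omega^m$, and put $\omega^0=0$. Let $\epsilon=\frac14\min\{1,\sqrt{D/T}\}$. Draw a hidden vector $\omega^*$ uniformly from $\{\pm1\}^D$. To draw a task, pick $z$ uniformly from $\{1,\dots,D\}$ and a sign $\xi$ with mean $\epsilon\omega^*_z$. For $j\ge1$, set $b_j=1$ if $\omega^j_z=\xi$, and $b_j=1-2^{1/q}$ otherwise. Then $|b_j-1|^q=1-\xi\omega^j_z$ for all $j\ge0$. The main term in Lemma \ref{lem:select} becomes
\[
\alpha\big(1-\epsilon\langle\bar\omega(s),\omega^*\rangle/D\big),\qquad\bar\omega(s)=\sum_j\nu_j(s)\omega^j\in[-1,1]^D .
\]
If $\omega^j=\omega^*$, then \eqref{eq:nu} gives $\langle\bar\omega(j),\omega^*\rangle/D\ge0.96$.

The data depend on $\omega^*$ only through the $T$ pairs $(z,\xi)$. When one coordinate of $\omega^*$ is flipped, the two laws of these pairs have Kullback--Leibler divergence
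\[
\frac TD\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4\epsilon^2T}D\le\frac14 .
\]
Their total variation distance is therefore at most $0.36$. For any data-dependent $\hat s$, it follows that $\E[\bar\omega_z(\hat s)\omega^*_z]\le0.36$ for each $z$. The expected excess loss, averaged over $\omega^*$, is thus at least $0.6\,\alpha\epsilon-o(1)$. Take $K$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
The upper bound follows from Corollary \ref{cor:all}. By Theorem \ref{thm:minimax}, it remains to prove a lower bound of order $\sqrt{\rho\log(2r)/(n_vT)}$ for $r\ge16$.

Use the construction above with $q=1$ and $\epsilon=\tau/\sqrt T$, where $\tau$ is chosen below. Let $b_1=-\epsilon$, and let $b_2,\dots,b_m$ be independent signs with mean $-\epsilon$. By Lemma \ref{lem:select} and \eqref{eq:nu}, the expected loss is $\alpha+o(1)$ at $s=0$ and at least $\alpha(1+0.98\epsilon)-o(1)$ for all $s>1$. We show that ERM picks $s>1$ with constant probability.

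Let $Q$ be the fraction of a task's validation inputs that are new, and let $Y_j=Qb_{J(j)}$ for $1\le j\le m$. Fix all the random choices and let $K\to\infty$. By the proof of Lemma \ref{lem:select}, almost surely the empirical loss at $s=j$ tends to $P_TQ-P_TY_j$. Uniformly in $s\le1$, we have $W_j=o(1)$ for $j\ge2$. So \eqref{eq:stat} gives $p_m=p_1+o(1)$ and $(1+W_1)p_1=W_1b_1+o(1)$. Hence $p_m\le o(1)$, and the empirical loss is at least $P_TQ-o(1)$ for all $s\le1$. Consequently, if $\max_jP_TY_j>0$, then ERM picks $s>1$ for all large $K$. By Fatou's lemma, the worst-case expected excess loss is at least
\[
0.98\,\alpha\epsilon\,\Pr\big(\max_jP_TY_j>0\big).
\]

Now let $T\to\infty$. We have $\sqrt T\,PY_j\ge-\tau\alpha$. The vector $\sqrt T(P_T-P)Y$ converges in law to a centered Gaussian vector $G$ whose covariance is that of $Y$ at $\epsilon=0$. In particular $G_1=0$. For $j>j'$, the sign $b_j$ is independent of the inputs and of $b_{J(j')}$. Since $Q^2\ge Q/n_v$,
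\[
\E(G_j-G_{j'})^2\ge\E\big[Q^2\one\{J(j)=j\}\big]\ge\alpha\nu_j(j)/n_v\ge0.98\,\alpha/n_v .
\]
Let $G^*=\max_jG_j\ge0$. Sudakov's inequality \cite[Theorem 13.4]{BLM} bounds $\E G^*$ below by $c\sqrt{\log m}$ times the least pairwise $L^2$ distance. So $\E G^*\ge c\sqrt{\alpha\log m/n_v}$. The Gaussian Poincar\'e inequality and $G^*\ge\max(G_j,0)$ give
\[
\operatorname{Var}G^*\le\max_j\E G_j^2\le2\pi(\E G^*)^2 .
\]
By the Paley--Zygmund inequality, $\Pr(G^*>\E G^*/2)\ge c$. Choose $\tau=\E G^*/(2\alpha)$. Then $\liminf_T\Pr(\max_jP_TY_j>0)\ge c$, and $\alpha\epsilon\ge c\sqrt{\rho\log(2r)/(n_vT)}$.
\end{proof}

\end{document}
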